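\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}

\begin{document}

\title[Identifiability from Loci of Bounded Length]
{Identifiability of Species Phylogenies from Loci of Bounded Length Under a Clockless Coalescent with Gamma Distributed Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under the multispecies coalescent, the unrooted species tree remains generically identifiable when rates vary across sites, and also when the molecular clock fails. We study the two together, allowing piecewise constant population sizes with any finite number of pieces. One lineage is sampled per species, each locus has $k$ sites with independent gamma distributed rates, and the rate matrix and shape parameter $\alpha$ are known. For almost every K3P, HKY85, TN93, or GTR rate matrix, we show that some finite $k$ identifies the species tree if and only if $\alpha$ is rational. If $\alpha$ is irrational, then for every $k$ all binary topologies on $n\geq4$ taxa can produce exactly the same distribution, and even generic identifiability fails. These examples have internal edges that are short in coalescent units, and the number of ancestral size changes grows with $n$ and $k$. If $\alpha=p/q$ in lowest terms, then $\max(2,q)$ sites are necessary and $O(p^7q^{11})$ sites are sufficient.
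\end{abstract}

\maketitle

\section{Introduction}

A phylogenomic study seeks the tree relating a group of species, using aligned DNA from many loci. Because of incomplete lineage sorting, each locus has its own \emph{gene tree}, which may disagree with the \emph{species tree}. The multispecies coalescent describes this disagreement, and a substitution model describes how the sites of a locus evolve on its gene tree. The number of loci can be very large, but recombination keeps each of them short. It is therefore important to know whether the species tree is determined by the distribution of a locus of fixed length.

In many settings one site per locus is enough. Chifman and Kubatko \cite{CK15} show that, under a molecular clock, the unrooted species tree is generically identifiable for the general time-reversible model with invariant sites and discrete gamma rates (GTR+I+$\Gamma$). Their rank conditions are the basis of SVDQuartets \cite{CK14}. Long and Kubatko \cite{LK} remove the clock and let the population size vary, even within an edge. They retain generic identifiability for GTR without rate variation. They also point out that the rank argument breaks down when rate variation is added, and in that case they obtain a result only for the Jukes--Cantor model.

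Other results stop at a similar boundary. Allman, Long, and Rhodes \cite{ALR} allow population sizes to be general functions of time. They prove identifiability for GTR mixtures on equidistant trees and, extending \cite{DNR}, for a single class of sites on other trees. The CASTER method \cite{ZNM} accommodates rate variation without a clock under special substitution models such as F84. In the negative direction, Roch, Nute, and Warnow \cite{RNW} show that partitioned likelihood and common summary methods are inconsistent for loci of bounded length. The tree is identifiable in their model, so the failure belongs to those methods. Exact non-identifiability is known for mixtures on a single gene tree \cite{SSH,SV,MS}, where the competing trees are allowed different mixing distributions.

In this paper, we show that the results of \cite{LK} with variable population size cannot be extended to GTR+I+$\Gamma$, and we determine when longer loci repair the failure. We take the rate matrix and the rate distribution to be known, and the rates of different sites to be independent. For almost every K3P, HKY85, TN93, or GTR matrix, the answer depends on the arithmetic of the gamma shape $\alpha$. If $\alpha$ is irrational, no finite locus length suffices. If $\alpha=p/q$ in lowest terms, the least sufficient length lies between $\max(2,q)$ and $10^9p^7q^{11}$. For instance, $\alpha=0.371$ requires at least $1000$ sites per locus. No finite length suffices for the discrete gamma model either, provided that it has sufficiently many categories and that $\alpha$ avoids a countable set.

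In our examples, the effect of changing the topology is cancelled exactly by adjusting the size of the population above the root. The trees can be arbitrarily close to equidistant, and this size can be arbitrarily close to constant. The examples do require many size changes, and internal edges that are short in coalescent units. Since the distributions agree exactly, they defeat every method of inference, however many loci are sampled.

Section \ref{sec:model} describes the model and introduces coordinates for its distributions. Section \ref{sec:ident} constructs the examples and then proves the upper bound for rational shapes. Section \ref{sec:concl} discusses what the results do and do not rule out.

\section{The Clockless Coalescent}
\label{sec:model}

\subsection{Coalescent Models for Multilocus Data}

A species tree $S$ is a rooted tree on $n\geq4$ taxa with positive edge lengths $\tau_e$, measured in generations. It is binary unless we call it a star, and it need not be equidistant. Let $t_x$ be the distance from the root to the leaf $x$, and call $\bt=(t_x)$ the \emph{depth vector}. Time increases into the past. We place the root at time $0$, so that $x$ is at time $-t_x$.

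Each edge is a population, and there is a further population of infinite duration above the root. The size $N$ of each population is positive and piecewise constant, with finitely many pieces. Following \cite{LK}, we call the pieces \emph{bands}. Bands appear whenever a tree is restricted to a subset of its taxa, even if the original tree has one size per edge. A \emph{root history} $\bN$ with $K$ bands consists of $K$ sizes and $K-1$ durations for the population above the root.

One lineage starts at each leaf, and each pair of lineages in the same population coalesces at rate $1/(2N)$. This gives a random gene tree $G$. If $T_{xy}$ is the time at which the lineages of $x$ and $y$ coalesce, then their distance in $G$ is $t_x+t_y+2T_{xy}$.

Let $Q$ be a time-reversible $4\times4$ rate matrix with positive off-diagonal entries and stationary distribution $\pi$. Let $\mu$ be a distribution of rates, and put $M(s)=\int e^{-rs}\,d\mu(r)$. A \emph{locus of length $k$} consists of $k$ sites that are independent given $G$. Each site draws its own rate $r$ from $\mu$ and evolves along $G$ with rate matrix $rQ$, starting from $\pi$. The law of the resulting $n\times k$ alignment is the \emph{locus distribution}.

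Our main case is the I+$\Gamma$ distribution $\mu_{\alpha,\delta}$, with shape $\alpha>0$ and a proportion $0\leq\delta<1$ of invariant sites. For this distribution,
\[
M(s)=\delta+(1-\delta)\xi(s),\qquad \xi(s)=(1+s/\alpha)^{-\alpha}.
\]

\subsection{Coordinates for the Locus Distribution}

We work in an eigenbasis of $Q$, as in \cite{AAR}. Let $\phi_0=1,\phi_1,\phi_2,\phi_3$ be orthonormal with respect to $\pi$, with $Q\phi_i=-\lambda_i\phi_i$. Then $\lambda_0=0$ and the other $\lambda_i$ are positive. Set
\[
\nu_{ijl}=\sum_s\pi_s\phi_i(s)\phi_j(s)\phi_l(s).
\]
Thus $\phi_i\phi_j=\sum_l\nu_{ijl}\phi_l$, and $\nu_{ij0}$ equals $1$ if $i=j$ and $0$ otherwise.

A \emph{labeling} $\eta$ of a rooted binary topology assigns an element of $\{0,1,2,3\}$ to each edge, with the same label on the two edges at the root. Its \emph{weight} $\nu(\eta)$ is the product of $\nu_{ijl}$ over the vertices of degree three, where $i,j,l$ are the incident labels. Neither labelings nor weights depend on the position of the root.

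Let $X_x$ be the state of a site at the leaf $x$, and let $|e|$ be the length of an edge $e$ of $G$. For $I=(i_x)\in\{0,1,2,3\}^n$, we have
\begin{equation}
\label{eq:f}
f_I(G):=\E\Big[\prod_x\phi_{i_x}(X_x)\,\Big|\,G\Big]
=\sum_\eta\nu(\eta)\,M\Big(\sum_e\lambda_{\eta(e)}|e|\Big),
\end{equation}
where $\eta$ runs over the labelings with labels $I$ on the leaf edges. To see this, apply $e^{sQ}\phi_i=e^{-\lambda_is}\phi_i$ on each edge and the product formula at each vertex, and then average over the rate.

\begin{ex}
\label{ex:quartet}
Suppose the taxa are $a,b,c,d$. For every gene tree,
\[
f_{(i,i,0,0)}=M\big(\lambda_i(t_a+t_b+2T_{ab})\big).
\]
If $G$ is a caterpillar with coalescence times $h_1<h_2<h_3$, then, whatever the order of its leaves,
\[
f_{(i,i,i,i)}=\sum_{l=0}^3\nu_{iil}^2\,
M\Big(\lambda_i\sum_xt_x+(2\lambda_i-\lambda_l)h_1+\lambda_lh_2+2\lambda_ih_3\Big).
\]
\end{ex}

Products of the $\phi_i$ form a basis for the functions of an alignment, and $f_0=1$. Hence the locus distribution determines, and is determined by, the numbers $\E\prod_{I\in\bI}f_I(G)$, where $\bI$ is a nonempty multiset of at most $k$ nonzero indices.

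Call a nonempty multiset $\bI$ of nonzero indices \emph{admissible} if there is one topology on which every $I\in\bI$ has a labeling of nonzero weight. If $\bI$ is not admissible, its product vanishes on every gene tree. We may therefore identify the locus distribution with the vector
\[
\psi=\Big(\E\prod_{I\in\bI}f_I(G)\Big)_{\bI}\in\R^D,
\]
indexed by the admissible multisets of size at most $k$. The index set is the same for all species trees, and $D\leq4^{nk}$.

\section{Identifiability from Loci of Bounded Length}
\label{sec:ident}

Fix $n$, $Q$, and $\mu$. We say that \emph{$k$ sites identify the species tree} if any two species trees with the same locus distribution have the same unrooted topology, whatever their edge lengths and bands. Let $k^*(n,Q,\mu)$ be the least such $k$, or $\infty$ if there is none.

To discuss generic identifiability we need a finite-dimensional model. Let $\Theta_{S,K}$ be the space of parameters for the topology $S$ with one size on each internal edge and $K$ bands above the root, and let $\psi_S:\Theta_{S,K}\to\R^D$ be the continuous map giving the locus distribution. For $K=1$ this is the clockless $p$-coalescent of \cite{LK}. Generic identifiability fails if a set of parameters of positive measure gives distributions that also arise from another unrooted topology.

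Our strategy is to study the star tree with depth vector $\bt$. We show that varying its root history moves $\psi$ in all $D$ directions. The effect of inserting short internal edges can then be undone by a change of root history.

\subsection{The independence of the coordinate functions}

On the star, all lineages reach the root. The coalescence times form a point $h$ of the cone
\[
\mathcal K=\{0\leq h_1\leq\cdots\leq h_{n-1}\}.
\]
The ranked topology $\sigma$, whose internal vertices are numbered in order of coalescence, is uniform and independent of $h$.

Let $\eta$ be a labeling of $\sigma$ with leaf labels $I\neq0$. Let $\be_1,\be_2,\be_3$ be the standard basis of $\mathbb Z^3$, and put $\be_0=0$. If the vertex $v$ has labels $i,j$ below it and $l$ above it, set $\ba_v=\be_i+\be_j-\be_l$, taking $l=0$ at the root. We call $\ell=(I;\ba_1,\ldots,\ba_{n-1})$ the \emph{type} of $(\sigma,\eta)$. The corresponding argument of $M$ in \eqref{eq:f} is
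\[
\ell(h)=s_I+\sum_v\big(\ba_v\cdot(\lambda_1,\lambda_2,\lambda_3)\big)h_v,
\qquad s_I=\sum_x\lambda_{i_x}t_x>0.
\]
Since $\sum_v\ba_v=\sum_x\be_{i_x}$, this affine function is not constant. It is at least $s_I$ on $\mathcal K$. A \emph{top} type is one with $\ba_{n-1}\neq0$, in which case the coefficient of $h_{n-1}$ is positive. The set $\mathcal L$ of all types depends only on $n$, and we write $m_0(n)=|\mathcal L|$.

Introduce a variable $Y_\ell$ for each type, and define
\[
\widehat H_{\bI}=\operatorname*{avg}_\sigma\ \prod_{I\in\bI}\
\sum_{\eta\text{ with leaf labels }I}\nu(\eta)\,Y_{\operatorname{type}(\sigma,\eta)}.
\]
Let $H_{\bI}(h)$ be the result of substituting $M(\ell(h))$ for $Y_\ell$. It is bounded on $\mathcal K$, and it is analytic on the open convex set $W\supset\mathcal K$ where all the $\ell(h)$ are positive. The locus distribution of the star is
\begin{equation}
\label{eq:star}
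\psi_*(\bN)=\big(\E_{\bN}H_{\bI}(h)\big)_{\bI}.
\end{equation}

We must first exclude cancellation in $\widehat H_{\bI}$. Call $Q$ \emph{regular} if $\lambda_1,\lambda_2,\lambda_3$ are linearly independent over $\QQ$ and, for every $n$ and every admissible $\bI$, the polynomial $\widehat H_{\bI}$ involves a variable of top type.

\begin{prop}
\label{prop:regular}
In each of the models K3P, HKY85, TN93, and GTR, almost every $Q$ is regular. Moreover, given a countable subfield of $\R$, the numbers $\lambda_1,\lambda_2,\lambda_3$ are linearly independent over it for almost every $Q$.
\end{prop}

\begin{proof}
In K3P and GTR the three eigenvalues vary freely in an open set. In TN93 they are
\[
\lambda_1=\omega,\qquad \lambda_2=\pi_R\omega_R+\pi_Y\omega,\qquad \lambda_3=\pi_Y\omega_Y+\pi_R\omega.
\]
Here $\pi_R,\pi_Y$ are the purine and pyrimidine frequencies, $\omega_R,\omega_Y$ are the transition parameters, and $\omega$ is the transversion parameter. These functions are linearly independent over $\R$ even on the submodel HKY85, where $\omega_R=\omega_Y$. So in each model any fixed nontrivial linear relation holds only on a null set. This proves the second claim.

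Let $\bI$ be admissible, and choose a topology and labelings of nonzero weight that show this. Move the root to a leaf edge that has a nonzero label in one of the labelings, and choose any ranking. We obtain a nonzero term in the expansion of $\widehat H_{\bI}$ whose monomial contains a top variable. It remains to show that the terms with this monomial do not cancel.

For K3P, take the $\phi_i$ to be the characters of $\mathbb Z_2\times\mathbb Z_2$. Every $\nu_{ijl}$ is then $0$ or $1$, so there is no cancellation.

For GTR, the choices of $\pi$ and a positively oriented basis $(\phi_1,\phi_2,\phi_3)$ form a connected analytic manifold of dimension six. The coefficient in question belongs to a countable family of nonzero polynomials, with nonnegative coefficients, in the $\nu_{ijl}$ with $i,j,l\geq1$. There is a point where all these $\nu_{ijl}$ are positive. Indeed, give the first state a small frequency $\epsilon$ and the other states equal frequencies. Since $\sum_{i=0}^3\phi_i(s)^2=1/\pi_s$, we may rotate the basis so that $\phi_i(1)=\sqrt{(1/\epsilon-1)/3}$ for $i=1,2,3$. The first state then contributes a positive term of order $\epsilon^{-1/2}$ to $\nu_{ijl}$, while the other terms stay bounded. Each polynomial in the family is thus a nonzero analytic function, and so vanishes only on a null set \cite{Mit}. The map $(\pi,\phi,\lambda)\mapsto Q$ is a smooth map between manifolds of dimension nine, so it takes null sets to null sets.

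For TN93 and HKY85, put $x=\sqrt{\pi_Y/\pi_R}$. The function $\phi_1$ equals $x$ on purines and $-1/x$ on pyrimidines, while $\phi_2$ is supported on purines and $\phi_3$ on pyrimidines. Up to the order of the indices, the only constants that can be nonzero are
\[
\nu_{0ii}=1,\quad \nu_{122}=x,\quad \nu_{133}=-1/x,\quad \nu_{111}=x-1/x,\quad \nu_{222},\quad \nu_{333}.
\]
Modulo $2$, the vector $\ba_v$ is $0$ at a vertex of the first kind, $\be_1$ at a vertex of the next three kinds, and $\be_2$ or $\be_3$ at a vertex of the last two kinds, respectively. The monomial therefore determines how many factors come from each of these four groups. Its coefficient is a nonzero number times $P(x)$, where $P$ is a nonempty sum of products of a fixed number $j$ of factors from $\{x,\,-1/x,\,x-1/x\}$. At $x=\sqrt{-1}$ these factors are $\sqrt{-1}$, $\sqrt{-1}$, and $2\sqrt{-1}$, so $P(\sqrt{-1})$ is a positive multiple of $(\sqrt{-1})^j$. Hence $P$ is a nonzero Laurent polynomial with integer coefficients, and $P(x)\neq0$ whenever $\pi_R$ is transcendental.
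\end{proof}

Our negative results hold for regular $Q$ under either of the following conditions.
\begin{enumerate}
\item[(A)] We have $\mu=\mu_{\alpha,\delta}$, and either $k=1$ or none of $\alpha,2\alpha,\ldots,k\alpha$ is an integer.
\item[(B)] The length $k$ is arbitrary, and $\mu$ has finite support with $m\geq m_0(n)$ positive rates $r_1,\ldots,r_m$. The $3m$ numbers $r_j\lambda_i$, $1\leq i\leq3$, are linearly independent over $\QQ$.
\end{enumerate}
In both cases we write $\delta=\mu(\{0\})$.

\begin{prop}
\label{prop:indep}
Suppose that $Q$ is regular and that (A) or (B) holds. For all $\bt$ outside a finite union of hyperplanes, no nontrivial linear combination $H$ of the $D$ functions $H_{\bI}$ satisfies $\partial H/\partial h_{n-1}=0$ on a nonempty open subset of $W$.
\end{prop}

\begin{proof}
We first claim that no nonzero polynomial of degree at most $k$ in the functions $M(\ell(h))$, $\ell\in\mathcal L$, vanishes identically. Since the $\lambda_i$ are distinct, the $s_I$ are distinct linear functions of $\bt$. We may assume that their values are distinct.

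Suppose (A) holds. If two distinct types have the same $I$, then $\alpha+\ell(h)$ and $\alpha+\ell'(h)$ have the same positive constant term and different linear parts, so they are not proportional. If $I\neq I'$, proportionality requires $\alpha+s_I=\kappa(\alpha+s_{I'})$, where $\kappa$ is fixed by the linear parts. This is not an identity in $\bt$. After excluding finitely many hyperplanes, we may thus assume that the functions $\alpha+\ell(h)$ have distinct zero sets.

Restrict to a generic line meeting $W$. On it the functions $\alpha+\ell$ are nonconstant and have distinct zeros. It suffices to show that the products
\[
\prod_\ell(\alpha+\ell)^{-\alpha j_\ell},\qquad j_\ell\in\mathbb Z_{\geq0},\quad\sum_\ell j_\ell\leq k,
\]
are linearly independent. Analytic continuation around the zero of $\alpha+\ell$ multiplies such a product by $\exp(-2\pi\sqrt{-1}\,\alpha j_\ell)$. If none of $\alpha,\ldots,k\alpha$ is an integer, distinct products have distinct systems of multipliers and are therefore independent. If $k=1$, they are independent because $(\alpha+\ell)^{-\alpha}$ is the only one that is unbounded near the zero of $\alpha+\ell$.

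Suppose (B) holds. The functions $y_{jiv}=\exp(-r_j\lambda_ih_v)$ are algebraically independent, because distinct Laurent monomials in them are exponentials of distinct linear forms. For $\ell=(I;\ba)$, write $s_\ell=s_I$ and $\ba(\ell)=\ba$. With $y_j=(y_{jiv})_{i,v}$, we have
\[
M(\ell(h))=\delta+\sum_{j=1}^m\mu(\{r_j\})\,e^{-r_js_\ell}\,y_j^{\ba(\ell)}.
\]
The monomial $y_j^{\ba(\ell)}$ has positive total degree, equal to the number of nonzero entries of $I$. List the types as $\ell_1,\ldots,\ell_{m_0}$, and apply the derivations $\sum_{i,v}y_{jiv}\,\partial/\partial y_{jiv}$ for $j\leq m_0$. Up to positive factors on its rows and columns, the resulting matrix is
\[
\big(e^{-r_js_{\ell_{j'}}}\,y_j^{\ba(\ell_{j'})}\big)_{j,j'\leq m_0}.
\]
Partition the indices according to the value of $\ba(\ell_j)$. The coefficient of $\prod_jy_j^{\ba(\ell_j)}$ in the determinant is the product over the blocks of $\det(e^{-r_js_{\ell_{j'}}})$. Within a block the $s_\ell$ are distinct, so these generalized Vandermonde determinants are nonzero. By the Jacobian criterion, the $M(\ell(h))$ are algebraically independent. This proves the claim.

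Now suppose $H=\sum w_{\bI}H_{\bI}$ has $\partial H/\partial h_{n-1}=0$ on an open set, and hence on $W$. Put $\widehat H=\sum w_{\bI}\widehat H_{\bI}$. Letting $h_{n-1}\to\infty$ in $\mathcal K$ leaves $H$ unchanged and sends $M(\ell(h))$ to $\delta$ for each top type. By the claim, the polynomial $\widehat H$ is unchanged when its top variables are set to $\delta$, so it involves none of them. A type determines its index $I$, so distinct $\widehat H_{\bI}$ have no monomial in common. Regularity now gives $w_{\bI}=0$ for all $\bI$.
\end{proof}

\subsection{The rank of $\psi_*$}

If the law of $h$ could be chosen freely, Proposition \ref{prop:indep} would show at once that the expectations in \eqref{eq:star} fill an open set. But a root history is a function of one variable, and it controls all $n-1$ coalescence times together. We show that it still provides enough freedom. Related questions for the frequency spectrum of one population are studied in \cite{MFP,RBRS}.

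We begin with a limiting kind of history. Choose $\rho>0$ with $[0,\rho]^{n-1}\subset W$. A \emph{bottleneck history} has times $0<\theta_1<\cdots<\theta_L<\rho$ and strengths $\beta_1,\ldots,\beta_L>0$. At time $\theta_j$ the coalescent runs instantaneously for $\beta_j$ coalescent units. At time $\rho$ all remaining lineages coalesce, and nothing happens at other times. The next proof conjugates one flow by others, a device from geometric control theory \cite{Sus}.

\begin{prop}
\label{prop:bottleneck}
Let $\mathcal H$ be a $D$-dimensional space of functions analytic near $[0,\rho]^{n-1}$, no nonzero member of which is independent of $h_{n-1}$. There is a bottleneck history with $L=D(2n-1)$ at which the expectations of a basis of $\mathcal H$ have a Jacobian of rank $D$ with respect to the strengths.
\end{prop}

\begin{proof}
Consider tuples $u=(u_0,\ldots,u_{n-1})$, where $u_j$ is a continuous function on $[0,\rho]^j$. Its arguments record the times of the first $j$ coalescences. Put $\gamma_j=\binom{n-j}{2}$. For $\theta\in[0,\rho]$, define an operator $A_\theta$ by $(A_\theta u)_{n-1}=0$ and, for $j<n-1$,
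\[
(A_\theta u)_j(h_1,\ldots,h_j)=\gamma_j\big(u_{j+1}(h_1,\ldots,h_j,\theta)-u_j(h_1,\ldots,h_j)\big).
\]
This is the generator of the coalescent during a bottleneck at time $\theta$. For $H\in\mathcal H$, set $\widetilde H_j(h_1,\ldots,h_j)=H(h_1,\ldots,h_j,\rho,\ldots,\rho)$. The expectation of $H$ under a bottleneck history is
\begin{equation}
\label{eq:flow}
\big(e^{\beta_1A_{\theta_1}}\cdots e^{\beta_LA_{\theta_L}}\widetilde H\big)_0 .
\end{equation}

The operator $A_\theta$ is triangular, with the distinct scalars $-\gamma_j$ on its diagonal, so $\prod_j(A_\theta+\gamma_j)=0$. Thus $e^{\beta A_\theta}$ is a polynomial in $A_\theta$ with coefficients entire in $\beta$, and \eqref{eq:flow} is analytic on all of $[0,\rho]^L\times\R^L$. A minor of the Jacobian that is nonzero somewhere on this set is also nonzero at some bottleneck history. We may therefore use unordered times and negative strengths.

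For a product $g$ of $n-1$ factors of the form $e^{\beta A_{\theta'}}$, and for $\theta\in[0,\rho]$, define
\[
\Lambda_{g,\theta}(H)=(gA_\theta g^{-1}\widetilde H)_0.
\]
We claim that these functionals span the dual of $\mathcal H$. Suppose that they all vanish at $H$. Write $e^{\beta A_\rho}=\sum_je^{-\gamma_j\beta}\Pi_j$, where the $\Pi_j$ are the spectral projections of $A_\rho$. Take $g=g'e^{\beta A_\rho}$, where $g'$ has $n-2$ factors. For all $\beta$,
\[
\sum_{i,j}e^{-(\gamma_i-\gamma_j)\beta}\,\big(g'\Pi_iA_\theta\Pi_j(g')^{-1}\widetilde H\big)_0=0.
\]
Among the numbers $0,1,3,6,\ldots$, only the first two differ by $1$. The coefficient of $e^{-\beta}$ therefore gives
\[
\big(g'\Pi_{n-2}A_\theta\Pi_{n-1}(g')^{-1}\widetilde H\big)_0=0.
\]

The projection $\Pi_{n-1}=\lim_{\beta\to\infty}e^{\beta A_\rho}$ is given by
\[
(\Pi_{n-1}u)_j(h_1,\ldots,h_j)=u_{n-1}(h_1,\ldots,h_j,\rho,\ldots,\rho).
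\]
Hence $\Pi_{n-1}A_{\theta'}=0$ for every $\theta'$, and so $\Pi_{n-1}(g')^{-1}\widetilde H=\Pi_{n-1}\widetilde H=\widetilde H$. It follows that $u=\Pi_{n-2}A_\theta\widetilde H$ satisfies $(g'u)_0=0$ for every $g'$. Differentiating at strength zero gives
\[
(A_{\theta_1}\cdots A_{\theta_j}u)_0=0\qquad(0\leq j\leq n-2)
\]
for all $\theta_1,\ldots,\theta_j$. The left side is $\gamma_0\cdots\gamma_{j-1}u_j(\theta_1,\ldots,\theta_j)$ plus terms involving $u_0,\ldots,u_{j-1}$. By induction, $u_j=0$ for all $j\leq n-2$.

If a tuple $u'$ has $u'_{n-1}=0$, then $(e^{\beta A_\rho}u')_{n-2}=e^{-\beta}u'_{n-2}$, and so $(\Pi_{n-2}u')_{n-2}=u'_{n-2}$. Applying this to $u'=A_\theta\widetilde H$, we find
\[
0=u_{n-2}=H(h_1,\ldots,h_{n-2},\theta)-H(h_1,\ldots,h_{n-2},\rho).
\]
Since $\theta$ was arbitrary, $H$ is independent of $h_{n-1}$. Thus $H=0$, which proves the claim.

Choose a basis $\Lambda_{g_i,\theta_i}$, $1\leq i\leq D$, and use in \eqref{eq:flow} the product
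\[
\prod_{i=1}^Dg_i\,e^{\beta_iA_{\theta_i}}\,g_i^{-1},
\]
which has $D(2n-1)$ factors. At $\beta_1=\cdots=\beta_D=0$, the derivative with respect to $\beta_i$ is $\Lambda_{g_i,\theta_i}$. The Jacobian has rank $D$ there.
\end{proof}

We will twice use the following consequence of Brouwer's fixed point theorem.
\begin{enumerate}
\item[$(*)$] Let a smooth map $F$ into $\R^D$ have rank $D$ at $x_0$, and let $U$ be a neighborhood of $x_0$. There is an $\epsilon>0$ such that, if $F'$ is continuous and $|F'-F|<\epsilon$ on $U$, then $F'(U)$ contains the open $\epsilon$-ball about $F(x_0)$.
\end{enumerate}
Indeed, for small $\epsilon$, $F$ has a continuous right inverse $s$, with values in $U$, on the closed $2\epsilon$-ball about $F(x_0)$. For $y$ in the $\epsilon$-ball, the map $z\mapsto y+z-F'(s(z))$ sends the larger ball into itself. At a fixed point, $F'(s(z))=y$.

\begin{prop}
\label{prop:rank}
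Let $Q$, $\mu$, $k$, and $\bt$ be as in Proposition \ref{prop:indep}, and let $K\geq4nD$. Then $\psi_*$ is analytic on the space of root histories with $K$ bands, and it has rank $D$ almost everywhere.
\end{prop}

\begin{proof}
Let the durations be $\tau_1,\ldots,\tau_{K-1}$ and the sizes $N_1,\ldots,N_K$. Split \eqref{eq:star} according to the band in which each coalescence occurs. Write a time in band $j<K$ as the start of the band plus $y\tau_j$, and a time in band $K$ as the start of the band plus $2N_Ky$. The domain of the variables $y$ is now fixed. Their density is an entire function of the $\tau_j/N_j$ and the bounded variables, times a fixed probability density for the last band. Each $\ell(h)$ is $s_I$ plus a nonnegative combination of the $\tau_j$ and $N_K$, and $M$ is holomorphic and bounded in the right half-plane. The integrals are therefore holomorphic when all parameters have positive real part, and $\psi_*$ is analytic.

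Apply Proposition \ref{prop:bottleneck} to the span of the $H_{\bI}$, and fix the times $\theta_j$ that it provides. For small $\epsilon>0$, let $1/(2N)$ equal $\beta_j/\epsilon$ on $[\theta_j,\theta_j+\epsilon)$, equal $1/\epsilon$ on $[\rho,\infty)$, and equal $\epsilon$ elsewhere. This root history has $2L+2\leq4nD$ bands, and by subdividing we may give it exactly $K$. As $\epsilon\to0$, along any convergent sequence of positive strengths, $h$ converges in law to the coalescence times of the limiting bottleneck history. The $H_{\bI}$ are bounded and continuous on $\mathcal K$, so their expectations converge uniformly on compact sets of strengths.

By $(*)$, the image of $\psi_*$ contains an open set. By Sard's theorem, $\psi_*$ has rank $D$ at some point. One of its $D\times D$ minors is then a nonzero analytic function, and it vanishes only on a null set.
\end{proof}

\subsection{Non-identifiability for $n$-leaf trees}

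\begin{thm}
\label{thm:negative}
Let $n\geq4$, let $Q$ be regular, and suppose that (A) or (B) holds. Let $K\geq n4^{nk+1}$.
\begin{enumerate}
\item For all $\bt$ outside a finite union of hyperplanes, almost every root history $\bN$ with $K$ bands, and every neighborhood $U$ of $\bN$, there is an $\epsilon>0$ with the following property. Let $S$ be any species tree with depth vector $\bt$ whose internal edges have sizes $N_e$ satisfying $\sum_e\tau_e/(2N_e)<\epsilon$. Then, for some root history in $U$, the locus distribution of $S$ is exactly $\psi_*(\bN)$.
\item For every rooted binary topology $S$, there is a nonempty open subset of $\Theta_{S,K}$ whose locus distributions also arise, with $K$ bands, from every other rooted binary topology. In particular, the unrooted species tree is not generically identifiable.
\end{enumerate}
\end{thm}

\begin{proof}
Choose $\bt$ as in Proposition \ref{prop:indep}. Since $K\geq4nD$, Proposition \ref{prop:rank} shows that $\psi_*$ has rank $D$ at almost every $\bN$. Fix such an $\bN$, and let $\mathcal B$ be the ball about $\psi_*(\bN)$ that $(*)$ provides for $U$.

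The probability that a coalescence occurs below the root of $S$ is at most $\binom n2\epsilon$. Given that none occurs, the gene tree has the same law as on the star with the same root history. The $f_I$ are bounded, so $|\psi_S-\psi_*|\leq C\epsilon$ for all root histories, where $C$ depends only on $n$, $k$, and $Q$. For small $\epsilon$, $(*)$ shows that $\psi_S$ takes every value in $\mathcal B$ as the root history ranges over $U$. This proves (1).

Every topology can be given edge lengths with depth vector $\bt$, and internal sizes large enough to satisfy the inequality in (1). Hence $\mathcal B$ lies in the image of every $\psi_S$. The set $\psi_S^{-1}(\mathcal B)$ proves (2).
\end{proof}

In (1), we may take the $t_x$ arbitrarily close to equal and the root history arbitrarily close to constant. The internal edges need only be short in coalescent units. Their lengths in generations are restricted only by $\bt$.

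The $m$-discrete gamma distribution \cite{Yang}, which is the version used in \cite{CK15,LK}, gives equal weight to the rates
\[
r_j=m\int_{(j-1)/m}^{j/m}F_\alpha^{-1}(u)\,du,\qquad 1\leq j\leq m,
\]
where $F_\alpha$ is the distribution function of the gamma law with shape $\alpha$ and mean one.

\begin{cor}
\label{cor:discrete}
Let $n\geq4$ and $m\geq m_0(n)$. For all but countably many $\alpha$, and then for almost every K3P, HKY85, TN93, or GTR matrix, the conclusions of Theorem \ref{thm:negative} hold for the $m$-discrete I+$\Gamma$ model with every $k$ and every $\delta<1$.
\end{cor}

\begin{proof}
The $r_j$ are analytic in $\alpha$, by the implicit function theorem and the analyticity of the incomplete gamma function. For $0<u<1$ we have $F_\alpha(u^{1/\alpha})\to u$ as $\alpha\to0$, and so $F_\alpha^{-1}(u)^\alpha\to u$. Since
\[
r_j\leq F_\alpha^{-1}(j/m)\quad\text{and}\quad r_{j+1}\geq\tfrac12F_\alpha^{-1}\big((j+\tfrac12)/m\big),
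\]
it follows that $r_j/r_{j+1}\to0$. Each nontrivial rational combination of the $r_j$ is thus a nonzero analytic function of $\alpha$. The $r_j$ are therefore linearly independent over $\QQ$ for all but countably many $\alpha$. Proposition \ref{prop:regular}, applied to the field $\QQ(r_1,\ldots,r_m)$, now gives (B) for almost every $Q$.
\end{proof}

The proofs in \cite{CK15,LK} recover each quartet from the data on its own four taxa. This is impossible here, even when the full tree has only one size per population.

\begin{cor}
\label{cor:quartets}
Suppose the hypotheses of Theorem \ref{thm:negative} hold with $n=4$. Consider trees on $K+3$ taxa in which every population has constant size. The locus distribution restricted to four given taxa does not generically determine the unrooted quartet on those taxa.
\end{cor}

\begin{proof}
Start with a quartet tree and attach one new taxon at each of the $K-1$ boundaries between bands above its root. Every population in the new tree has constant size. Restriction to the original taxa forgets only the lengths of the new leaf edges. The open set in Theorem \ref{thm:negative}(2) therefore pulls back to a nonempty open set.
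\end{proof}

\subsection{Identifiability with a rational shape parameter}

When $\alpha$ is rational, the $f_I$ are algebraic functions of the coalescence times. We use the relations among them to build a polynomial whose expectation reveals a rooted triple of $S$. No genericity assumption is needed.

\begin{thm}
\label{thm:positive}
Fix any time-reversible $Q$ with positive off-diagonal entries, and fix $\mu=\mu_{\alpha,\delta}$ with $\alpha=p/q$. Let $n\geq4$ and $k\geq10^9p^7q^{11}$. Any two species trees with the same locus distribution have the same rooted topology, whatever their edge lengths and bands.
\end{thm}

\begin{proof}
The model with bands is closed under restriction to four taxa, and a rooted topology is determined by its rooted triples. So it suffices to take four taxa $a,b,c,d$ and recover the triple on $\{a,c,d\}$. Let $\lambda=\lambda_i$ be the largest of $\lambda_1,\lambda_2,\lambda_3$, and set
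\[
z_{xy}=\xi\big(\lambda(t_x+t_y+2T_{xy})\big),\qquad
w=\frac{f_{(i,i,i,i)}-\delta\sum_l\nu_{iil}^2}{1-\delta}.
\]
By Example \ref{ex:quartet}, these seven functions of $G$ are affine in the $f_I$. The locus distribution therefore determines the expectation of every polynomial of degree at most $k$ in them.

\smallskip
\emph{Step 1: polynomials that detect gene tree triples.}
For $\gamma\in\R$, define
\[
R_\gamma(z,z')=(zz')^{pq}\prod_{\zeta^p=(\zeta')^p=1}(\zeta y-\zeta'y'-\gamma),
\qquad y=z^{-1/\alpha},\quad y'=(z')^{-1/\alpha}.
\]
The product is unchanged when $y$ or $y'$ is multiplied by a $p$th root of unity. It is thus a real polynomial of degree $p$ in each of $y^p=z^{-q}$ and $(y')^p=(z')^{-q}$. So $R_\gamma$ is a nonzero real polynomial of degree at most $2pq$, and it vanishes when $y-y'=\gamma$. It is also unchanged when $\gamma$ is multiplied by a $p$th root of unity.

Put $\gamma_{xy}=\lambda(t_x-t_y)/\alpha$, and define
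\[
J_{ac|b}=R_{\gamma_{cb}}(z_{ac},z_{ab})\,R_{\gamma_{ab}}(z_{ac},z_{bc}),
\]
and similarly for the other triples. The first factor vanishes if $T_{ac}=T_{ab}$, and the second if $T_{ac}=T_{bc}$. Hence $J_{ac|b}=0$ unless $G$ displays $ac|b$. On the event that $G$ displays $ac|b$, which has positive probability, $(T_{ac},T_{ab})$ has a density. So $J_{ac|b}\neq0$ almost surely on this event. This last statement holds under every species tree, whatever its depth vector.

\smallskip
\emph{Step 2: the differences $t_x-t_y$ are determined.}
Let $S'$ have the same locus distribution as $S$, and define $\gamma'_{xy}$ from its depth vector $\bt'$. The polynomial $J_{ac|b}\,R_{\gamma_{ac}}(z_{ab},z_{bc})$ vanishes on every gene tree from $S$. Its square has degree at most $12pq\leq k$, so it also vanishes almost surely under $S'$.

Under $S'$, on the event $ac|b$, we conclude that $R_{\gamma_{ac}}(z_{ab},z_{bc})=0$ almost surely. On that event, $y=z_{bc}^{-1/\alpha}$ has a density and $z_{ab}^{-1/\alpha}=y+\gamma'_{ac}$. Thus, for some $p$th roots of unity,
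\[
\zeta(y+\gamma'_{ac})-\zeta'y=\gamma_{ac}
\]
for infinitely many $y$. This forces $\gamma_{ac}=\zeta\gamma'_{ac}$, and in particular $|\gamma_{ac}|=|\gamma'_{ac}|$. The same holds for every pair of taxa, so $S$ and $S'$ have the same polynomials $J$. The expectation of $J_{ac|b}^2\,(z_{bc}-z_{ab})$ now has the sign of $\gamma_{ac}$ under $S$ and the sign of $\gamma'_{ac}$ under $S'$. Therefore $\gamma_{ac}=\gamma'_{ac}$, and likewise for all pairs. After shifting the origin of time on $S'$, we may assume that each leaf $x$ is at time $-t_x$ in both trees.

\smallskip
\emph{Step 3: an antisymmetric polynomial.}
Let $\sigma=(((a,c),b),d)$ and $\sigma'=(((a,d),b),c)$, and put $u=(z_{ab},z_{cd},w)$. On both topologies, $u$ is given by the same formula in the times $h_1<h_2<h_3$. Its first coordinate depends only on $h_2$ and its second only on $h_3$, each with nonzero derivative. By Example \ref{ex:quartet} and the choice of $\lambda$, we have $\partial w/\partial h_1<0$. So $u$ is a local diffeomorphism, and any nonzero polynomial in $u$ is nonzero for almost all $h$.

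The polynomial $g=J_{ac|b}J_{ab|d}$ has degree at most $8pq$, and it vanishes unless $G$ has topology $\sigma$. Let $\Omega$ be the open convex set of $h$ that give positive edge lengths on $\sigma$. On $\Omega$, the $z_{xy}$ and $w$ are linear combinations of ten functions $y_j^{-p/q}$, where each $y_j$ is positive and affine in $h$. Six of these come from the pairs, and four from $w$.

Let $E=24\cdot81^3p^6q^{10}$. Take a monomial of degree at most $E$ in the four functions $(u,g)$ on $\Omega$, and multiply it by $(y_1\cdots y_{10})^{8p^2E}$. The result is a sum of terms
\[
P(h)\prod_{j=1}^{10}y_j^{b_j/q},\qquad b_j\in\{0,\ldots,q-1\},
\]
where $P$ is a polynomial of degree at most $80p^2E$. Such terms span a space of dimension at most $q^{10}(81p^2E)^3=E^4/24$. There are $\binom{E+4}{4}>E^4/24$ monomials. Hence some nonzero polynomial $B$ of degree at most $E$ satisfies $B(u,g)=0$ on $\Omega$. Since $g$ is analytic and not identically zero on $\Omega$, we may divide out a power of $g$ and assume that $B_0(u)=B(u,0)$ is a nonzero polynomial.

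The polynomial $F_1=B_0(u)-B(u,g)$ equals $B_0(u)$ on gene trees with topology $\sigma$. It is zero on all other gene trees, because $g$ vanishes there. Exchanging $c$ and $d$ gives polynomials $B'_0$ and $F'_1$ with the same properties for $\sigma'$. Thus
\[
F=\big(F_1B'_0(u)\big)^2-\big(F'_1B_0(u)\big)^2
=\chi(h)\,(\mathbf 1_\sigma-\mathbf 1_{\sigma'}),
\]
where $\chi=(B_0(u)B_0'(u))^2$ is positive almost everywhere. This identity holds for gene trees from both $S$ and $S'$. The degree of $F$ is at most $2(8pq+1)E<10^9p^7q^{11}$.

\smallskip
\emph{Step 4: the sign of $\E F$.}
Let $\tau$ be the time of the most recent common ancestor of $c$ and $d$ in the species tree. Consider the event that neither lineage $c$ nor lineage $d$ takes part in a coalescence before time $\tau$. On this event, exchanging $c$ and $d$ preserves the joint law of the topology and the coalescence times. The event therefore contributes $0$ to $\E F$.

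Outside this event, topology $\sigma$ requires $T_{ac}<\tau$, which is possible only if the species tree displays $ac|d$. In that case it occurs with positive probability, since $a$ and $c$ may coalesce before $\tau$ and the remaining coalescences may occur above the root. Likewise, $\sigma'$ has positive probability outside the event exactly when the species tree displays $ad|c$. So $\E F$ is positive for $ac|d$, negative for $ad|c$, and zero for $cd|a$. Since $S$ and $S'$ give the same value of $\E F$, they display the same triple.
\end{proof}

Condition (A) holds for all $k$ when $\alpha$ is irrational. When $\alpha=p/q$ in lowest terms, it holds for $k=1$ and for $k<q$. Proposition \ref{prop:regular} and Theorems \ref{thm:negative} and \ref{thm:positive} thus give our main conclusion.

\begin{cor}
\label{cor:main}
For almost every $Q$ in each of the models K3P, HKY85, TN93, and GTR, the following hold for all $n\geq4$, $\alpha>0$, and $0\leq\delta<1$ under the clockless coalescent with any finite number of bands.
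\begin{enumerate}
\item If $\alpha$ is irrational, then $k^*(n,Q,\mu_{\alpha,\delta})=\infty$.
\item If $\alpha=p/q$ in lowest terms, then
\[
\max(2,q)\leq k^*(n,Q,\mu_{\alpha,\delta})\leq10^9p^7q^{11}.
\]
\end{enumerate}
\end{cor}

\section{Conclusions}
\label{sec:concl}

The results of \cite{LK,ALR} show that changing population sizes are compatible with identifiability when the species tree is equidistant, or when all sites evolve at one rate. We have shown that, for generic matrices in four standard models, these two assumptions cannot both be dropped. Knowing the rate matrix and the rate distribution does not help, and for almost every gamma shape neither does any fixed locus length.

Under the hypotheses of Theorem \ref{thm:negative}, one distribution arises from all $(2n-5)!!$ unrooted binary topologies. On one of these trees, any given estimator is correct with probability at most $1/(2n-5)!!$, however many loci it uses. A consistency theorem for SVDQuartets, for a summary method, or for full likelihood must therefore exclude some part of this model. It might, for example, bound the number of bands, require long internal edges in coalescent units, or let the loci grow.

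The examples have two main limitations. First, the number of bands grows with $n$ and $k$. For the model with one size per population, Corollary \ref{cor:quartets} rules out resolving each quartet from its own data, but we make no claim about the distribution on all of the taxa. Second, we give no explicit value for the $\epsilon$ in Theorem \ref{thm:negative}, so we do not know whether the affected region contains branch lengths of practical importance.

Several cases lie outside our results. The construction needs distinct eigenvalues, and so does not apply to JC69, K2P, F81, or F84. The number $m_0(n)$ is large, and we do not settle the usual choice of four gamma categories. For $k\geq2$, we assume throughout that the sites of a locus draw their rates independently. Finally, the two bounds in Corollary \ref{cor:main}(2) are far apart, and it would be interesting to find the true order of growth in $p$ and $q$.

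\end{document}
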